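# Distributed Event-triggered Learning of the Minimum-Norm Stabilizing Stress for Affine Formation Control of Linear Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stress-based affine formation controllers are distributed, but on a given graph their stress matrix normally comes from a centralized semidefinite program. This paper shows that the agents can learn it. Each agent needs the nominal offsets of its neighbors, a common clock, private coin flips, and a constant number of scalars per link. On every undirected framework that has a stress with positive definite follower block, an event-triggered adaptive law converges almost surely to the least-norm stress whose follower block is at least the identity. The convergence rate is polynomial and the inter-event times are uniformly positive. If the graph is also connected and the leaders form an affine basis, a variant attains the best leader–follower condition number within any prescribed factor greater than one. On directed graphs, the law finds stabilizing weights provided that some balanced weights have a diagonally stable follower block. In both settings, if the leaders affinely span the nominal space, stabilizable and detectable linear agents using the learned weights converge exponentially, almost surely, to any constant affine formation that the leaders' actuators can hold.

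**Index Terms**—Adaptive event-triggered control, affine formation control, distributed semidefinite programming, stress matrix, Zeno behavior.

## I. Introduction

Affine formation control lets a few leaders translate, rotate, scale and shear an entire multi-agent system (MAS). Each follower responds to a weighted sum of differences with its neighbors. The weights have both signs and form a stress matrix, which must annihilate the nominal configuration and have a positive definite follower block [2], [3]. A generic framework has a positive semidefinite stress of maximal rank exactly when it is universally rigid [4].

Liu, Liu, Shu and Lam [1] studied this problem for general linear agents under two constraints: communication is event-triggered, and no global information is available. Their adaptive gains confine the *spectrum* of the stress matrix to the Lyapunov function. Its *entries* still appear in the followers' controllers and triggers, and they are computed offline from the whole framework. We ask whether the stress matrix itself can be confined to the Lyapunov function.

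Existing stress designs do not achieve this. The feasibility problems of [2], [3] and the optimal designs of [5]–[7] use the whole configuration. The recent work [7] identifies this design step as a bottleneck and eases it by dividing the swarm into clusters. The constructions in [8], [9] are cheaper, and [9] is distributed, but both choose the graph together with the stress. One could also send the whole framework to one agent, but that agent would then be a central solver.

Distributed tuning of weights is better understood for ordinary Laplacians. The methods of [10], [11] optimize spectral quantities using inner layers that estimate extreme eigenvectors. The edge-adaptive law of [12] needs no such layer, but it relies on the fact that increasing a weight is harmless. This fails for a stress, whose weights are tied by equilibrium equations and have unknown signs. For nonsymmetric couplings, node gains can be adapted when a given matrix is an H-matrix with positive diagonal [13]. To our knowledge, no local adaptive law has been shown to find a stabilizing stress on every framework that has one.

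The contributions are as follows.

1. We give such a law for undirected frameworks, and prove that its event-triggered form converges almost surely to the exact solution of the minimum-norm design problem. The rate is polynomial and the inter-event times are uniformly positive (Theorems 2 and 3). The law uses a common clock and private coins. It needs no network-wide identifiers, global normalization, or bound on the number of agents.
2. On connected graphs whose leaders form an affine basis, a second probe signal yields a nearly best-conditioned stress (Corollary 1). On directed graphs, a simpler version learns stabilizing weights under a diagonal stability condition that allows cycles and negative weights (Theorem 4).
3. Under the same existence conditions, we solve the output-based formation problem of [1] with no precomputed weights. Almost surely, convergence is exponential and the inter-event times are bounded away from zero (Theorem 5).

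Several ingredients are classical. The cancellation in our Lyapunov function comes from direct adaptive control [14], [12], and is a continuous analogue of the perceptron argument [15]. The vanishing contraction of the weights is Halpern's device [16]. The inter-event argument in Theorem 5 follows [17]. The new step is to let a deliberately unstable scalar probe enforce the matrix inequality, and to prove that its response is strong enough for these tools to reach the optimum.

Section II formulates the problem and Section III contains the results. Section IV gives examples, and Section V concludes.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\langle\cdot,\cdot\rangle$ is the Euclidean inner product. For real square matrices, symmetric or not, $X\succeq Y$ means $x^TXx\ge x^TYx$ for all real $x$. The smallest real part of an eigenvalue of $X$ is $\underline\lambda(X)$. The superscript $H$ denotes the conjugate transpose.

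## II. Preliminaries

### A. Graph Theory

Let $G=(V,E)$ be a graph on $n$ agents without self-loops. It has $n_l$ leaders, forming $V_l$, and $n_f\ge1$ followers, forming $V_f$. Agent $i$ receives from $\mathcal N_i=\{j:(i,j)\in E\}$. The graph is undirected if $(i,j)\in E$ implies $(j,i)\in E$.

For $w\in\mathbb R^E$, agent $i$ stores the *row* $w_i=(w_{ij})_{j\in\mathcal N_i}$. Define
$$(\Omega(w)x)_i=\sum_{j\in\mathcal N_i}w_{ij}(x_i-x_j),$$
and let $M(w)=\Omega_{ff}(w)$ be the principal block indexed by the followers.

Vectors in $\mathbb R^{n_f}$ are extended by zero to the leaders. Define $g(x,y)\in\mathbb R^E$ by $g_{ij}(x,y)=x_i(y_i-y_j)$. Since $\sum_j(y_i-y_j)^2\le2n\|y\|^2$, for $x,y\in\mathbb R^{n_f}$ we have
$$\langle w,g(x,y)\rangle=x^TM(w)y,\qquad \|g(x,y)\|\le\sqrt{2n}\,\|x\|\|y\|. \tag{1}$$
In particular, $\|M(w)\|\le\sqrt{2n}\,\|w\|$.

### B. Affine Formation

Let $a_i\in\mathbb R^\nu$ be the nominal positions. A row is *balanced* if it belongs to
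$$\mathcal W_i=\Big\{w_i:\sum_{j\in\mathcal N_i}w_{ij}(a_i-a_j)=0\Big\}.$$
Agent $i$ can apply the orthogonal projector $\Pi_i$ onto $\mathcal W_i$ using only its own offsets $a_i-a_j$, expressed in any basis. Write $\mathcal W=\prod_i\mathcal W_i$ and $\Pi=\mathrm{diag}\{\Pi_i\}$. For every $w\in\mathcal W$ and every affine map $\alpha$,
$$\sum_{j\in\mathcal N_i}w_{ij}\big(\alpha(a_i)-\alpha(a_j)\big)=0,\qquad i\in V. \tag{2}$$

We treat two modes together.

- In the **symmetric mode**, $G$ is undirected and $(Jw)_{ij}=(w_{ij}-w_{ji})/2$.
- In the **directed mode**, $G$ is arbitrary and $J=0$.

In both modes $J$ is an orthogonal projector. Put $\mathcal S=\mathcal W\cap\ker J$. In the symmetric mode, $\mathcal S$ is the space of equilibrium stresses.

The operator $L=\Pi J$ is self-adjoint on $\mathcal W$, with spectrum in $[0,1]$ and kernel $\mathcal S$. Let $\gamma$ be its least positive eigenvalue, and set $\gamma=1$ if $L=0$. Then
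$$\|Jw\|^2\ge\gamma\|w\|^2\quad\text{for all }w\in\mathcal W\text{ orthogonal to }\mathcal S. \tag{3}$$

**Assumption 1.** The nominal positions of the leaders affinely span $\mathbb R^\nu$.

**Assumption 2.** The set $\mathcal F=\{w\in\mathcal S:M(w)\succeq I\}$ is nonempty.

No agent is assumed to know an element of $\mathcal F$. Since $\mathcal F$ is closed and convex, the semidefinite program
$$w^*=\arg\min_{w\in\mathcal F}\|w\| \tag{4}$$
has a unique solution. In the symmetric mode, $w^*$ maximizes $\underline\lambda(M(w))/\|w\|$ over nonzero stresses. It thus gives the largest convergence rate per unit of weight.

*Remark 1.* In the symmetric mode, Assumption 2 says only that some stress has a positive definite follower block, so it is necessary for finding one. Under Assumption 1, it follows from the hypothesis in [1], [3] that some stress matrix is positive semidefinite of rank $n-\nu-1$. Indeed, the kernel of that matrix consists of affine functions, and none but zero vanishes on the leaders.

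Conversely, suppose that Assumption 1 holds and $n_l=\nu+1$. Every $y\in\mathbb R^n$ is an affine function plus a vector $x$ vanishing on the leaders, so $y^T\Omega(w)y=x^TM(w)x$ for every stress $w$. Hence each $w\in\mathcal F$ has a positive semidefinite stress matrix of rank $n-\nu-1$.

*Remark 2.* In the directed mode, rows can be rescaled independently. Assumption 2 therefore holds exactly when $DM(w)+M(w)^TD$ is positive definite for some balanced $w$ and some real diagonal $D$. This includes acyclic networks with nonsingular $M(w)$, nonsingular M-matrices [18], and the frameworks of Remark 1.

### C. Problem Statement

As in [1], the agents obey
$$\dot p_i=Ap_i+Bu_i,\qquad q_i=Cp_i,\qquad i\in V, \tag{5}$$
where $p_i\in\mathbb R^d$ and $B$ has full column rank. The target is a constant affine image $p_i^*=\Upsilon a_i+\upsilon$ with $\Upsilon\in\mathbb R^{d\times\nu}$. Only the leaders know their own targets.

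Each agent knows the model (5), its role, its nominal offsets and the time. It can distinguish its own links and flip private fair coins. Messages are exact and arrive without delay. Starting from $w=0$ and communicating only at events, the agents must find stabilizing weights and achieve $p_i(t)\to p_i^*$. In the symmetric mode, the weights must converge to $w^*$.

## III. Main Results

We first explain the mechanism under continuous communication. We then give the event-triggered law and connect it to the agents' dynamics.

### A. Adaptive Stress Learning

Each follower keeps a virtual scalar $x_i$, called its *probe*. Leaders have $x_i=0$. Consider
$$\begin{aligned}\dot x_i&=x_i-\sum_{j\in\mathcal N_i}w_{ij}(x_i-x_j),&&i\in V_f,\\ \dot w_i&=\Pi_i\big[x_i(x_i-x_j)-(Jw)_{ij}\big]_{j\in\mathcal N_i},&&i\in V.\end{aligned} \tag{6}$$
In compact form, $\dot x=x-M(w)x$ and $\dot w=\Pi g(x,x)-Lw$. The probe grows along directions that the current weights stabilize too weakly, and this growth corrects the weights.

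**Theorem 1.** *Let Assumption 2 hold in either mode. For every initial value in $\mathbb R^{n_f}\times\mathcal W$, the solution of (6) satisfies $x\to0$ and $w\to w_\infty\in\mathcal S$, with*
$$\|w_\infty\|\le2\|w^*\|+\|w(0)\|+\|x(0)\|.$$
*For Lebesgue-almost every such initial value, $\underline\lambda(M(w_\infty))\ge1$.*

*Proof.* For $\sigma\in\mathcal S$, let $V_\sigma=\|x\|^2+\|w-\sigma\|^2$. Since $w-\sigma\in\mathcal W$ and $J\sigma=0$, identity (1) gives
$$\tfrac12\dot V_\sigma=\|x\|^2-x^TM(\sigma)x-\|Jw\|^2. \tag{7}$$
Taking $\sigma=0$ gives $|\dot V_0|\le2V_0$, so solutions exist for all positive and negative times.

Taking $\sigma=2w^*$ shows that the forward solution is bounded and that $\int_0^\infty\|x\|^2dt<\infty$. Barbalat's lemma gives $x\to0$. The forcing $\Pi g(x,x)$ is integrable, and $e^{-Lt}$ tends to the projector onto $\mathcal S$. Variation of constants then gives $w\to w_\infty\in\mathcal S$.

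Taking $\sigma=w^*$ gives $\|w_\infty-w^*\|^2\le\|x(0)\|^2+\|w(0)-w^*\|^2$, which implies the norm bound.

The Jacobian at the equilibrium $(0,w_\infty)$ is $\mathrm{diag}\{I-M(w_\infty),-L\}$. If $\underline\lambda(M(w_\infty))<1$, the derivative of the time-one map there has an eigenvalue of modulus greater than one. For a $C^1$ diffeomorphism of a Euclidean space, the initial points whose orbits converge to such a fixed point form a null set, even if these fixed points are not isolated [19]. This proves the last claim. ∎

### B. Event-triggered Learning of the Optimal Stress

Law (6) communicates continuously and need not reach $w^*$. To address both issues, divide time into epochs that start at $t_1=0$ and $t_{k+1}=t_k+k^3+1$. Epoch $k$ has three parts.

**Reset.** At $t_k$, each follower draws a fresh fair sign $\chi_i\in\{-1,1\}$ and sets $x_i=k^{-2/3}\chi_i$. In the symmetric mode only, every agent multiplies its row by $1-1/k$. Every agent then has an event.

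**Adaptation.** On $[t_k,t_k+k^3]$, use the internal time $s=(t-t_k)/k^2\in[0,k]$, and let a prime denote $d/ds$. The agents run
$$\begin{aligned}x_i'&=x_i-\sum_{j\in\mathcal N_i}w_{ij}(\hat x_i-\hat x_j),&&i\in V_f,\\ w_i'&=\Pi_i\big[x_i(\hat x_i-\hat x_j)-(J\hat w)_{ij}\big]_{j\in\mathcal N_i},&&i\in V.\end{aligned} \tag{8}$$
A hat denotes the value at the owner's latest event. Agent $i$ has a new event as soon as
$$|\hat x_i-x_i|^2+\|\hat w_i-w_i\|^2\ge k^{-4}. \tag{9}$$
At each event it broadcasts $x_i$. In the symmetric mode it also sends $w_{ij}$ to neighbor $j$.

**Pause.** All learning variables are frozen during the last unit of time.

The rows remain balanced throughout. With $\epsilon_x=\hat x-x$ and $\epsilon_w=\hat w-w$, the compact form is
$$x'=x-M(w)\hat x,\qquad w'=\Pi[g(x,\hat x)-J\hat w],\qquad \|\epsilon_x\|^2+\|\epsilon_w\|^2\le nk^{-4}. \tag{10}$$

Below, $c$ denotes a positive constant that may change from line to line, and $c_0,c_1,c_2$ denote fixed ones. All are independent of $k$ and of the coins, and are bounded by universal polynomials in $n$, $\|w^*\|$ and $1/\gamma$. The protocol uses none of them.

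**Theorem 2.** *Let Assumption 2 hold in the symmetric mode, and start the protocol from $w=0$. For all $k\ge1$ and $\varepsilon>0$,*
$$\Pr\Big\{\sup_{t\ge t_k}\|w(t)-w^*\|>\varepsilon\Big\}\le\frac{c}{\varepsilon^2k^{1/3}}. \tag{11}$$
*In particular, $w(t)\to w^*$ almost surely.*

*Proof.* Let $\omega_k$ be the weight vector just after the $k$-th reset, and let $\omega_k^+$ be its value at the end of that epoch. Let $\bar\omega_k$ be the orthogonal projection of $\omega_k$ onto $\mathcal S$. Define the *activity* and the *stability deficit* of the epoch by
$$H_k=\int_0^k\big(\|x\|^2+\|Jw\|^2\big)ds,\qquad \mu_k=\max\{0,\,1-\underline\lambda(M(\bar\omega_k))\}.$$
Write $\mathbb E_k$ for expectation conditional on the coins of the earlier epochs. Those coins determine $\omega_k$ and $\mu_k$. Steps 1–3 are valid in both modes.

*Step 1: Boundedness and existence.* For $\sigma\in\mathcal S$, equations (1) and (10) give
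$$\tfrac12V_\sigma'=\|x\|^2-x^TM(\sigma)(x+\epsilon_x)-\|Jw\|^2-\langle Jw,\epsilon_w\rangle.$$
Take $\sigma=(1+\eta)w^*$ with $k^{-1/3}\le\eta\le1$. Then $M(\sigma)\succeq(1+\eta)I$, and Young's inequality gives
$$V_\sigma'\le-\eta\big(\|x\|^2+\|Jw\|^2\big)+ck^{-4}/\eta.$$
At the reset, $\|x\|^2=n_fk^{-4/3}$. Integrating yields, with $c$ independent of $\eta$,
$$V_\sigma(s)+\eta\int_0^s\big(\|x\|^2+\|Jw\|^2\big)\le\|\omega_k-\sigma\|^2+ck^{-4/3}. \tag{12}$$

By convexity, $\|\rho w-\sigma\|^2\le\max\{\|w-\sigma\|^2,\|\sigma\|^2\}$ for $\rho\in[0,1]$. Apply this at the resets, and apply (12) with $\eta=1$ between them. Induction from $\omega_1=0$ gives
$$\|\omega_k-2w^*\|^2\le4\|w^*\|^2+c\sum_{j<k}j^{-4/3}.$$
Hence, for every sequence of coins,
$$\|x\|+\|w\|+\|x'\|+\|w'\|+H_k+\mu_k\le c. \tag{13}$$

These estimates hold as long as the solution exists. An agent's sampling error restarts from zero at each of its events, so it needs internal time at least $k^{-2}/c$ to reach the threshold (9). Events therefore cannot accumulate, and the bounded solution extends through every epoch.

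*Step 2: Low activity implies little movement of the weights.* Write $w'=-Lw+h$, where $h=\Pi[g(x,\hat x)-J\epsilon_w]$. Then $\|h\|\le c\|x\|^2+ck^{-2}$. Since $L\bar\omega_k=0$ and $\|e^{-Ls}\|\le1$,
$$w(s)=\bar\omega_k+e^{-Ls}(\omega_k-\bar\omega_k)+r(s),\qquad\|r(s)\|\le c(H_k+k^{-1}).$$
Choose $s_0\in[0,1]$ with $\|Jw(s_0)\|^2\le H_k$. The vector $\psi=e^{-Ls_0}(\omega_k-\bar\omega_k)$ lies in $\mathcal W$ and is orthogonal to $\mathcal S$. By (3) and $\|L\|\le1$,
$$\sqrt\gamma\,e^{-1}\|\omega_k-\bar\omega_k\|\le\sqrt\gamma\,\|\psi\|\le\|J\psi\|\le\sqrt{H_k}+\|r(s_0)\|.$$
Since (13) gives $H_k\le c\sqrt{H_k}$, we conclude that
$$\sup_{0\le s\le k}\|w(s)-\bar\omega_k\|\le c\big(\sqrt{H_k}+k^{-1}\big). \tag{14}$$

*Step 3: A stability deficit forces activity.* We claim that
$$\mu_k\le c_1\big(k^{2/3}\,\mathbb E_kH_k+k^{-1/3}\big). \tag{15}$$
Assume $\mu_k>0$. Before the new coins are drawn, choose a unit vector $\ell$ with $\ell^HM(\bar\omega_k)=\lambda\ell^H$ and $\operatorname{Re}(1-\lambda)=\mu_k$. The scalar $\xi=\ell^Hx$ satisfies
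$$\xi'=(1-\lambda)\xi-\phi,\qquad \phi=\ell^H\big[M(w-\bar\omega_k)x+M(w)\epsilon_x\big].$$
By (13) and (14), $|\phi|\le c(\sqrt{H_k}+k^{-1})\|x\|+ck^{-2}$. Solving backward from $s=k$ gives
$$\xi(0)=e^{-(1-\lambda)k}\xi(k)+\int_0^ke^{-(1-\lambda)s}\phi(s)\,ds.$$
The Cauchy–Schwarz inequality now yields
$$k^{-2/3}|\ell^H\chi|\le ce^{-\mu_kk}+c\big(\sqrt{H_k}+k^{-1}\big)\sqrt{\frac{H_k}{2\mu_k}}+\frac ck.$$
Multiply by $\mu_k$, and use $\mu_ke^{-\mu_kk}\le1/k$ and (13). This gives
$$\mu_kk^{-2/3}|\ell^H\chi|\le c(H_k+k^{-1}).$$
For independent fair signs, $\mathbb E_k|\ell^H\chi|^2=1$ and $\mathbb E_k|\ell^H\chi|^4\le3$. Hölder's inequality gives $\mathbb E_k|\ell^H\chi|\ge3^{-1/2}$. Taking conditional expectations proves (15).

*Step 4: The contraction selects $w^*$.* In the symmetric mode, $M(\bar\omega_k)$ is symmetric. Thus $M(\bar\omega_k)\succeq(1-\mu_k)I$, and so $\bar\omega_k+\mu_kw^*\in\mathcal F$. Optimality in (4) implies $\langle w^*,f\rangle\ge\|w^*\|^2$ for all $f\in\mathcal F$. Therefore
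$$\langle w^*,\omega_k\rangle=\langle w^*,\bar\omega_k\rangle\ge(1-\mu_k)\|w^*\|^2.$$
During the epoch,
$$\langle w^*,w\rangle'=x^TM(w^*)\hat x\ge\|x\|^2-ck^{-2}\|x\|\ge-ck^{-4}.$$
It follows that
$$\langle w^*,\omega_k^+\rangle\ge(1-\mu_k)\|w^*\|^2-ck^{-3}. \tag{16}$$

Set $c_0=1+16c_1\|w^*\|^2$ and $k_0=\lceil c_0^3\rceil$. For $k\ge k_0$, define
$$\eta_k=c_0k^{-1/3},\qquad\sigma_k=(1+\eta_k)w^*,\qquad\Psi_k=\|\omega_k-\sigma_k\|^2.$$
Then $k^{-1/3}\le\eta_k\le1$, so (12) applies to $\sigma_k$. With $\beta=1/(k+1)$, the next reset gives $\omega_{k+1}=(1-\beta)\omega_k^+$. Hence
$$\|\omega_{k+1}-\sigma_k\|^2=(1-\beta)^2\|\omega_k^+-\sigma_k\|^2+2\beta(1-\beta)\langle\sigma_k,\sigma_k-\omega_k^+\rangle+\beta^2\|\sigma_k\|^2.$$

We bound the first term by (12), noting that $(1-\beta)^2\ge1/4$. By (16), the second term is at most $4k^{-1}\|w^*\|^2(\eta_k+\mu_k)+ck^{-4}$. The third is at most $ck^{-2}$. Replacing $\sigma_k$ by $\sigma_{k+1}$ on the left costs at most $c|\eta_k-\eta_{k+1}|\le ck^{-4/3}$. Altogether,
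$$\Psi_{k+1}\le\Big(\frac k{k+1}\Big)^2\Psi_k-\frac{\eta_k}4H_k+\frac{4\|w^*\|^2}k\mu_k+ck^{-4/3}.$$
Apply $\mathbb E_k$ and substitute (15). The coefficient of $\mathbb E_kH_k$ becomes $(4c_1\|w^*\|^2-c_0/4)k^{-1/3}$, which is negative. Thus, for some $c_2\ge1$,
$$\mathbb E_k\Psi_{k+1}\le\Big(\frac k{k+1}\Big)^2\Psi_k+c_2k^{-4/3}. \tag{17}$$

*Step 5: The rate.* Multiply (17) by $(k+1)^2$, take expectations and sum. This gives $k^2\mathbb E\Psi_k\le ck_0^2+ck^{5/3}$, so $\mathbb E\Psi_k\le ck^{-1/3}$. By (17),
$$Z_k=\Psi_k+c_2\sum_{j\ge k}j^{-4/3},\qquad k\ge k_0,$$
is a nonnegative supermartingale. It satisfies $Z_k\ge k^{-1/3}$ and $\mathbb EZ_k\le ck^{-1/3}$. Throughout epoch $k$, inequality (12) gives
$$\|w(t)-w^*\|^2\le2\Psi_k+ck^{-4/3}+2\eta_k^2\|w^*\|^2\le cZ_k.$$
The maximal inequality $\Pr\{\sup_{j\ge k}Z_j\ge z\}\le\mathbb EZ_k/z$ proves (11) for $k\ge k_0$. For $k<k_0$, it follows from (13) after multiplying $c$ by $k_0^{1/3}$. Letting $k\to\infty$ in (11), for each rational $\varepsilon>0$, gives almost sure convergence. ∎

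*Remark 3.* The proof separates three scales. A reset injects energy of order $k^{-4/3}$. The contraction has size $k^{-1}$. A fixed stability deficit causes expected activity of order at least $k^{-2/3}$. The contraction therefore dominates the injected energy, but it cannot hold the weights away from $\mathcal F$.

We next bound the communication.

**Theorem 3.** *Let Assumption 2 hold in either mode, and start from $w=0$. For every sequence of coins, consecutive learning events of an agent are at least $1/c$ apart in real time. Each agent has at most $ck^4$ events in the first $k$ epochs. In particular, Zeno behavior does not occur.*

*Proof.* By Step 1, an agent's events within epoch $k$ are at least $k^{-2}/c$ apart in internal time. This equals $1/c$ in real time. The pause separates the last of them from the next reset by at least one time unit. Finally, $t_{k+1}\le2k^4$. ∎

In the symmetric mode, Theorems 2 and 3 bound the number of events needed to reach and keep accuracy $\varepsilon$ with probability $1-\delta$. The bound is polynomial in $n$, $\|w^*\|$, $1/\gamma$, $1/\varepsilon$ and $1/\delta$.

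### C. Near-optimal Conditioning

Centralized designs also limit the largest eigenvalue, which affects tolerance to delay [5]–[7]. For a stress with positive definite follower block, define the *leader–follower condition number*
$$\kappa(w)=\|\Omega(w)\|/\underline\lambda(M(w)),$$
and let $\kappa^*\ge1$ be its infimum over such stresses.

Fix $\theta\in(0,1]$. Give every agent, leaders included, a second probe $\zeta_i$ and a scalar $b_i$, initially zero. Keep the equation for $x$ in (8), and use
$$\begin{aligned}\zeta_i'&=\zeta_i-\theta b_i\hat\zeta_i+\sum_{j\in\mathcal N_i}w_{ij}(\hat\zeta_i-\hat\zeta_j),\\ w_i'&=\Pi_i\big[x_i(\hat x_i-\hat x_j)-\zeta_i(\hat\zeta_i-\hat\zeta_j)-(J\hat w)_{ij}\big]_{j\in\mathcal N_i},\\ b_i'&=\frac1{|\mathcal N_i|}\Big[\theta\zeta_i\hat\zeta_i-\frac12\sum_{j\in\mathcal N_i}(\hat b_i-\hat b_j)\Big].\end{aligned} \tag{18}$$
Reset $\zeta_i$ like $x_i$, with an independent sign, and contract $b_i$ like $w_i$. Both new variables are sent at events. Add $|\hat\zeta_i-\zeta_i|^2+|\mathcal N_i||\hat b_i-b_i|^2$ to the left side of (9).

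**Corollary 1.** *Let $G$ be connected, let $n_l=\nu+1$, and let Assumptions 1 and 2 hold in the symmetric mode. The enlarged protocol has uniformly positive inter-event times. Almost surely, $w(t)$ converges to a stress $w^\theta\in\mathcal F$ whose matrix is positive semidefinite of rank $n-\nu-1$, and*
$$\kappa(w^\theta)\le(1+\theta^2)\kappa^*.$$

*Proof.* The proofs of Theorems 2 and 3 use the following structure only:

- $\Pi$ and $J$ are orthogonal projectors.
- $M$ is linear, is symmetric on $\mathcal S$, and is paired with a bounded bilinear map as in (1).
- $\mathcal F$ is nonempty.

Regard $b$ as a vector in $\mathbb R^E$ by setting $b_{ij}=b_i$. Enlarge $\mathcal W$ by the subspace of such vectors, whose projector averages each row. Let $J$ act on both $w$ and $b$, and replace $M$ by
$$\tilde M(w,b)=\mathrm{diag}\{M(w),\ \theta\,\mathrm{diag}\{b_i\}-\Omega(w)\}.$$
The associated bilinear map has $w$-component $g(x,\hat x)-g(\zeta,\hat\zeta)$ and $b_{ij}$-component $\theta\zeta_i\hat\zeta_i/|\mathcal N_i|$. The enlarged protocol is thus exactly (10) for the probe $(x,\zeta)$.

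By connectedness, $Jb=0$ means that all $b_i$ are equal. By Remark 1, $\Omega(w)$ is positive semidefinite for $w\in\mathcal F$. The enlarged feasible set therefore consists of the pairs with $w\in\mathcal F$ and a common value $b_i\ge(\|\Omega(w)\|+1)/\theta$. It is nonempty, so Theorems 2 and 3 apply, with the constants of the enlarged system.

The limit $w^\theta$ minimizes
$$\theta^2\|w\|^2+|E|\big(\|\Omega(w)\|+1\big)^2$$
over $\mathcal F$. The off-diagonal entries of $\Omega(w)$ are the numbers $-w_{ij}$, so $\|w\|^2\le n\|\Omega(w)\|^2\le|E|\|\Omega(w)\|^2$. By rescaling, $\inf_{w\in\mathcal F}\|\Omega(w)\|=\kappa^*$. Comparing objective values gives
$$\big(\|\Omega(w^\theta)\|+1\big)^2\le(1+\theta^2)(\kappa^*+1)^2.$$
Hence
$$\kappa(w^\theta)\le\|\Omega(w^\theta)\|\le\kappa^*+\tfrac{\theta^2}2(\kappa^*+1)\le(1+\theta^2)\kappa^*.$$
The rank statement follows from Remark 1. ∎

### D. Event-triggered Learning on Directed Graphs

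In the directed mode, the rows are neither contracted nor transmitted. The only message is the scalar $x_i$, and it travels in the direction that the graph allows.

**Theorem 4.** *Let Assumption 2 hold in the directed mode, and start the protocol of Section III-B from $w=0$. For every sequence of coins, $w(t)$ converges to some $w_\infty\in\mathcal W$. Almost surely, $\underline\lambda(M(w_\infty))\ge1$. Moreover, for every $N\ge1$,*
$$\frac1N\sum_{k=1}^N\mathbb E\max\{0,\,1-\underline\lambda(M(w(t_k)))\}\le cN^{-1/3},$$
*where $c$ is bounded by a polynomial in $n$ and $\|w^*\|$.*

*Proof.* Here $\gamma=1$, $\bar\omega_k=\omega_k$ and $\omega_{k+1}=\omega_k^+$. Inequality (12) with $\eta=1$ telescopes to $\sum_kH_k\le c$. By (1) and (10), $\|w'\|\le c(\|x\|^2+k^{-4})$. The total variation of $w$ is therefore at most $c\sum_k(H_k+k^{-3})<\infty$, so $w$ converges.

Summing (15) gives $\sum_{k\le N}\mathbb E\mu_k\le cN^{2/3}$, which is the stated estimate. The bounded sequence $\mu_k$ converges to $\mu_\infty=\max\{0,1-\underline\lambda(M(w_\infty))\}$. Dominated convergence and the estimate give $\mathbb E\mu_\infty=0$. ∎

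### E. Output-based Event-triggered Affine Formation

The formation controller can run while the weights are being learned. The rows are always balanced, so every affine image satisfies (2) at all times. In addition, the limiting weights have the known stability margin one, so no adaptive coupling gain is needed.

Let $(A,B)$ be stabilizable and $(A,C)$ detectable. Choose $K$, $F$ and $\varpi>0$ so that all eigenvalues of $A+BK$ and $A+FC$ have real part less than $-\varpi$. These choices do not involve the graph. As in [1], assume that each leader has a compensation term $v_i$ with
$$(A+BK)p_i^*+Bv_i=0. \tag{19}$$
Following the compensation architecture of [1], set $y_i=v_i$ for the leaders and use
$$\begin{aligned}\dot z_i&=Az_i+Bu_i+F(Cz_i-q_i),\qquad u_i=K\hat z_i+\hat y_i,&&i\in V,\\ \dot y_i&=-2\varpi\sum_{j\in\mathcal N_i}w_{ij}(t)(\hat y_i-\hat y_j),&&i\in V_f.\end{aligned} \tag{20}$$
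This layer has its own events. Agent $i$ samples $(z_i,y_i)$ and broadcasts $y_i$ at time zero and whenever
$$\|\hat z_i-z_i\|+\|\hat y_i-y_i\|\ge e^{-\varpi t}. \tag{21}$$

**Theorem 5.** *Let Assumptions 1 and 2 hold, let (19) hold for the leaders, and choose $K,F,\varpi$ as above. Generate $w(t)$ as in Theorem 2, Corollary 1 or Theorem 4, under the hypotheses of that result. Almost surely, for all initial states, the closed loop (5), (20), (21) satisfies*
$$\|p(t)-p^*\|\le\bar c\,e^{-\varpi t},\qquad t\ge0,$$
*and each agent's formation events are separated by a positive constant. This constant and $\bar c$ may depend on the system, the target, the initial states and the coins.*

*Proof.* Define $v_i=-(B^TB)^{-1}B^T(A+BK)p_i^*$ for all agents. This agrees with (19) on the leaders. Both $v_i$ and the left side of (19) are affine in $a_i$, so Assumption 1 extends (19) to the followers.

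Fix coins for which $w(t)$ converges to a limit with $\underline\lambda(M(w_\infty))\ge1$. Let $\tilde y$ stack the followers' errors $y_i-v_i$, and put $\epsilon_y=\hat y-y$ and $\epsilon_z=\hat z-z$. By (2),
$$\dot{\tilde y}=-2\varpi\big(M(w(t))\otimes I\big)(\tilde y+\epsilon_{y_f}).$$
The matrix $-2\varpi M(w_\infty)+\frac32\varpi I$ is Hurwitz. A strict quadratic Lyapunov function for it remains valid when $w_\infty$ is replaced by $w(t)$ for large $t$. Since $w$ is bounded, the transition matrix of the last equation is bounded by a constant times $e^{-3\varpi(t-\tau)/2}$ for all $t\ge\tau\ge0$. Together with (21), this gives $\tilde y=O(e^{-\varpi t})$.

The observer error $z_i-p_i$ evolves by $A+FC$, so it is $O(e^{-\varpi t})$. By (19), $\tilde z_i=z_i-p_i^*$ obeys
$$\dot{\tilde z}_i=(A+BK)\tilde z_i+BK\epsilon_{z_i}+B(\hat y_i-v_i)+FC(z_i-p_i).$$
Every forcing term is $O(e^{-\varpi t})$. Hence so are $\tilde z_i$ and $p_i-p_i^*$.

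The same equations give $\|\dot z_i\|+\|\dot y_i\|\le\bar c_1e^{-\varpi t}$ for some $\bar c_1$. These bounds hold on the whole interval of existence. If $t$ and $t+\Delta$ are consecutive events of one agent, then (21) gives
$$e^{-\varpi(t+\Delta)}\le\bar c_1\Delta e^{-\varpi t}.$$
Thus $\Delta e^{\varpi\Delta}\ge1/\bar c_1$. The inter-event times are uniformly positive, and the solution exists for all time. ∎

*Remark 4.* The learned weights also serve controllers that use only relative states. Let $P$ be the positive definite solution of $A^TP+PA-PBB^TP+I=0$, and let the followers use
$$u_i=-B^TP\sum_{j\in\mathcal N_i}w_{ij}(t)(p_i-p_j).$$
Suppose that the leaders are unforced and start on an affine image. By (2), the error from the moving formation $e^{At}p_i^*$ has system matrix $I\otimes A-M(w(t))\otimes BB^TP$. For $\operatorname{Re}\lambda\ge1$, the usual Riccati calculation [20] gives
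$$(A-\lambda BB^TP)^HP+P(A-\lambda BB^TP)=-I-(2\operatorname{Re}\lambda-1)PBB^TP.$$
The limiting system matrix is therefore Hurwitz, and tracking is exponential almost surely.

## IV. Analytical Examples

The following cases are solved in closed form. No numerical simulations are reported.

**Case 1: A stress that cannot be assembled locally.** Let $\nu=1$ and $a_1<\dots<a_n$ with $n\ge3$. Join the agents in an undirected cycle, with leaders 1 and 2. The stresses are
$$w_{i,i+1}=\frac{\tau}{a_{i+1}-a_i},\qquad w_{1n}=-\frac{\tau}{a_n-a_1},\qquad\tau\in\mathbb R.$$
For $\tau>0$, the Cauchy–Schwarz inequality shows that $\Omega(w)$ is positive semidefinite and that its kernel consists of the affine functions. Every proper subgraph is a forest and carries only the zero stress. Hence no sum of stresses on smaller patches can stabilize this framework, while Theorem 2 applies for every $n$.

**Case 2: The factor two in Theorem 1 is sharp.** In the directed mode, let a single follower receive from leaders that affinely span $\mathbb R^\nu$, with no other links. Put $\pi=\Pi\mathbf 1\ne0$. Then $M$ is a scalar and $w^*=\pi/\|\pi\|^2$. From $w(0)=0$, law (6) gives
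$$w=Mw^*,\qquad\dot x=(1-M)x,\qquad\dot M=\|\pi\|^2x^2.$$
The quantity $\|\pi\|^2x^2+(M-1)^2$ is conserved. For $x(0)\ne0$, it follows that
$$w_\infty=\Big(1+\sqrt{1+\|\pi\|^2x(0)^2}\Big)w^*.$$
This tends to $2w^*$ as $x(0)\to0$.

**Case 3: The scope of the directed result.** Let $\nu=1$, with leaders at $a_1=0$ and $a_2=3$. Let $\mathcal N_3=\{1,4\}$ and $\mathcal N_4=\{2,3\}$. For $(a_3,a_4)=(4,1)$ and $(a_3,a_4)=(2,1)$, the balanced follower blocks are, respectively,
$$D\begin{bmatrix}1&-4\\2&1\end{bmatrix}\qquad\text{and}\qquad D\begin{bmatrix}1&-2\\-2&1\end{bmatrix},$$
where $D=\mathrm{diag}\{d_1,d_2\}$ is arbitrary.

In the first configuration, no block is symmetric positive definite, and none is a nonsingular H-matrix. However, $D=\mathrm{diag}\{1,2\}$ gives $M\succeq I$, so Theorem 4 applies.

In the second, $M\succeq I$ would require $d_1,d_2>0$ and $\det M>0$, whereas $\det M=-3d_1d_2$. Assumption 2 therefore fails, although $D=\mathrm{diag}\{2,-1\}$ is stabilizing. Theorem 4 does not cover every stabilizable directed framework.

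## V. Conclusions

On an undirected framework, a stress with positive definite follower block can be learned locally whenever it exists. With a common clock and private coins, the proposed event-triggered law converges almost surely to the solution of the centralized minimum-norm design problem. The same mechanism gives near-optimal conditioning on connected graphs whose leaders form an affine basis, and stabilizing weights on directed graphs under diagonal stability. The weights can be used by linear agents while learning continues.

The polynomial bounds have large exponents, which we have not optimized. The formation error may grow before the weights become stabilizing, and the agents do not detect when a given accuracy has been reached. Removing the common clock and obtaining polynomial guarantees for the directed frameworks excluded in Case 3 are left for future work.
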